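\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\DTV}[2]{d_{\mathrm{TV}}\left({#1},{#2}\right)}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TS}{T^{\mathsf{sp}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BC}{\mathrm{BC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating the total variation distance between spin systems\\ by sampling alone}
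\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Liu, and Yang reduced the relative-error approximation of the total variation distance between two Ising or hardcore models to sampling and approximate counting. Their reduction assumes a lower bound on conditional marginals and draws $O(N^2/\eps^2)$ samples, where $N$ is the number of parameters. We give a reduction that draws $O(\sqrt N/\eps^2)$ samples and makes no counting query. It only assumes a bound on the total interaction at each vertex, so the external fields may be arbitrary. It applies to hardcore models and to Markov random fields with any fixed number of spins and any fixed order, on graphs of unbounded degree. The sample bound is optimal for algorithms that access the two systems through samples and the ratio of their weights.

We also show that it can suffice for \emph{one} of the two systems to be tractable. For example, there is an FPRAS for the distance between a hardcore model in the uniqueness regime and one that exceeds the uniqueness threshold by any constant factor. Finally, for hardcore models with polynomially bounded fugacities, we show that approximating the distance is equivalent to approximate counting.
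\end{abstract}

\section{Introduction}

The total variation distance (TV-distance) between distributions $\mu$ and $\nu$ on a finite set $\Omega$ is
\[
\DTV{\mu}{\nu}=\frac12\sum_{x\in\Omega}|\mu(x)-\nu(x)|.
\]
When $\mu$ and $\nu$ are described succinctly, this sum has exponentially many terms and its value may be exponentially small. Exact computation is \textbf{\#P}-hard already for product distributions~\cite{BGM23}. Relative-error approximation is possible for product distributions~\cite{FGJW23,FLL24,ABG26}, and for Bayesian networks it reduces to exact inference~\cite{BGM24}.

Exact inference is rarely available for spin systems. Feng, Liu, and Yang~\cite{FLY25} showed that for Ising and hardcore models, sampling and approximate counting are enough. Their main theorem assumes that both models are \emph{$b$-marginally bounded} for a constant $b$: under any feasible pinning, every nonzero single-vertex marginal is at least $b$. The algorithm draws $O_b(N^2/\eps^2)$ samples and estimates both partition functions with relative error $\Theta_b(\eps/N)$, where $N$ is the number of parameters. They asked whether the marginal lower bound can be removed for Ising models, and whether the reduction extends to Potts models and higher-order Markov random fields. Related questions are raised in~\cite{FF26}.

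We strengthen their theorem as follows.
\begin{itemize}
\item We remove the counting oracle, lower the number of samples to $O(\sqrt N/\eps^2)$, and prove a matching lower bound in a black-box model. The new reduction allows arbitrary external fields, and it covers Potts models and higher-order fields of unbounded degree.
\item We remove \emph{all} oracles for the second system when the sampler for the first system tolerates small perturbations. Except for the hardcore model, this result assumes bounded degree.
\item For hardcore models with polynomially bounded fugacities on arbitrary graphs, we prove that TV-distance approximation and approximate counting are equivalent.
\end{itemize}

\subsection{Approximating the TV-distance with sampling oracles}

Fix integers $q,k\ge2$ and write $[q]=\{0,\dots,q-1\}$. Let $G=(V,E)$ be a hypergraph with $n$ vertices and $m$ edges, each edge having between $2$ and $k$ vertices. A spin system on $G$ has an \emph{external field} $p_v$ at each vertex, which is a probability vector on $[q]$, and an \emph{interaction} $\phi_e:[q]^e\to\mathbb R_{\ge0}$ on each edge. Its weight function, partition function, and Gibbs distribution are
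\[
w(x)=\prod_{v\in V}p_v(x_v)\prod_{e\in E}\phi_e(x_e),\qquad Z=\sum_{x\in[q]^V}w(x),\qquad \mu(x)=\frac{w(x)}{Z}.
\]
We name a system by its Gibbs distribution and write $p^\mu_v,\phi^\mu_e,w_\mu,Z_\mu$. We consider two types.
\begin{itemize}
\item \textbf{Markov random field (MRF)}: every $\phi_e$ is strictly positive, while the fields may have zero entries. Potts models are MRFs. So is the Ising model, which has spins $\pm1$, interactions $\phi_{uv}=e^{J_{uv}x_ux_v}$, and fields $p_v(\pm1)\propto e^{\pm h_v}$ with $h_v\in\mathbb R\cup\{\pm\infty\}$. We set $N=n+m$.
\item \textbf{Hardcore model}: $q=k=2$, $\phi_{uv}=1-x_ux_v$, and $p_v(1)=\lambda_v/(1+\lambda_v)$ for fugacities $\lambda_v\ge0$. We set $N=n$ and write $\partial v$ for the set of neighbors of $v$.
\end{itemize}

\begin{problem}[TV-distance approximation]\label{prob:tv}
\leavevmode
\begin{itemize}
\item \emph{Input}: two systems $\mu,\nu$ of the same type on $G$, and $\eps\in(0,1)$.
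\item \emph{Output}: a number $\hat d$ with $|\hat d-\DTV\mu\nu|\le\eps\,\DTV\mu\nu$.
\end{itemize}
\end{problem}

A \emph{sampling oracle} for $\mu$ with cost $\TS$ takes $\xi\in(0,1)$ and, in time $\TS(\xi)$, returns a sample whose law is within TV-distance $\xi$ of $\mu$. An FPRAS solves Problem~\ref{prob:tv} with probability at least $2/3$ in time $\poly(n/\eps)$. Arithmetic, elementary functions, and uniform random reals have unit cost, as in~\cite{ABG26,LY26}. Hidden constants and polynomials may depend on $q$ and $k$.

We replace the marginal lower bound by the following condition.

\begin{condition}[interaction bound]\label{cond:int}
Let $0<b\le1$. An MRF has interaction bound $b$ if
\[
\prod_{e\ni v}\frac{\min\phi_e}{\max\phi_e}\ge b\qquad\text{for all }v\in V.
\]
A hardcore model has interaction bound $b$ if $\prod_{u\in\partial v\cup\{v\}}(1+\lambda_u)^{-1}\ge b$ for all $v$ with $\lambda_v>0$.
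\end{condition}

For the Ising model this says $\sum_u|J_{uv}|\le\frac12\log\frac1b$, with no restriction on $h$. For the hardcore model of maximum degree $\Delta$, it holds with constant $b$ whenever all $\lambda_v=O(1/\Delta)$. It is not a high-temperature condition, and it permits arbitrarily small marginals.

\begin{theorem}[general result]\label{thm:main}
Suppose that $\mu$ and $\nu$ have interaction bound $b$ and admit sampling oracles with cost $\TS$. Then Problem~\ref{prob:tv} can be solved with probability at least $2/3$ using
\[
T=\poly(1/b)\cdot\frac{\sqrt N}{\eps^2}
\]
oracle calls, in total time $O\big(T\cdot\big(\TS(\frac1{10T})+n+m+\log T\big)\big)$.
\end{theorem}

A constant marginal lower bound implies a constant interaction bound (Remark~\ref{rem:implies}), so Theorem~\ref{thm:main} contains the main theorem of~\cite{FLY25}. For dense Ising models, the number of samples drops from $n^4/\eps^2$ to $n/\eps^2$. The theorem gives an FPRAS for every class of MRFs that has a polynomial-time sampler and $b\ge1/\poly(n)$. With the samplers of~\cite{FGW23,CCYZ25}, this includes ferromagnetic Ising models with $\sum_uJ_{uv}=O(\log n)$ and consistent fields of any size, and antiferromagnetic Ising models with uniform coupling $e^{2J}\ge\frac{\Delta-2}{\Delta}$, $\Delta\ge3$, and arbitrary fields.

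A sample lower bound has to restrict access to the input, since an algorithm with unlimited time and the full input needs no samples. Call an algorithm \emph{ratio-based} if it sees only $G$, $b$, the function $w_\nu/w_\mu$, samples from $\mu$ and $\nu$, and an estimate of $Z_\nu/Z_\mu$. The relative error of this estimate may be any positive number prescribed in terms of $n$ and $\eps$. On Ising models with bounded fields, the algorithm of~\cite{FLY25} is ratio-based, and ours can be made so (Remark~\ref{rem:ratio}).

\begin{theorem}[sample lower bound]\label{thm:lower}
Let $n$ be sufficiently large and $0<\eps\le1/60$. Consider Ising models on the complete graph with $\sum_u|J_{uv}|\le3$ and $|h_v|\le1$ for all $v$. Every ratio-based algorithm that solves Problem~\ref{prob:tv} for these models with probability at least $2/3$ needs $\Omega(\sqrt N/\eps^2)$ samples in the worst case.
\end{theorem}

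\subsection{Approximating the TV-distance when only one system is tractable}

Problem~\ref{prob:tv} is \textbf{NP}-hard when both systems may lie beyond the uniqueness threshold~\cite{BGM25,FLY25}. We show that one of them can be allowed to do so.

\begin{definition}[perturbation]
Let $0<\delta\le1$. A \emph{$\delta$-perturbation} of a hardcore model $\mu$ is a hardcore model on $G$ with fugacities $\tilde\lambda_v\le(1+\delta)\lambda^\mu_v$. A $\delta$-perturbation of an MRF $\mu$ is an MRF on $G$ with arbitrary fields and with $|\log(\tilde\phi_e/\phi^\mu_e)|\le\delta$ pointwise for all $e$.
\end{definition}

\begin{theorem}[no oracle for the second system]\label{thm:one}
Fix $b$ and $\delta$. For MRFs, also fix a bound on the maximum degree. Suppose that $\mu$ and $\nu$ have interaction bound $b$, and that there is a sampler with cost $\poly(n/\xi)$ for the $\delta$-perturbations of $\mu$. Then Problem~\ref{prob:tv} has an FPRAS.
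\end{theorem}

Let $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$ be the hardcore uniqueness threshold.

\begin{corollary}\label{cor:one}
Fix $\eta\in(0,1)$ and an arbitrarily large constant $A$. Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$. Problem~\ref{prob:tv} has an FPRAS for
\begin{itemize}
\item hardcore models with $\lambda^\mu_v\le(1-\eta)\lambda_c(\Delta)$ and $\lambda^\nu_v\le A\lambda_c(\Delta)$ for all $v$, where $\Delta$ may grow with $n$;
\item Ising models with constant $\Delta$, arbitrary fields, and $\max|J^\nu_{uv}|\le A$, provided that either $(\Delta-1)\tanh(\max|J^\mu_{uv}|)\le1-\eta$ or $\lambda_{\max}(J^\mu)-\lambda_{\min}(J^\mu)\le1-\eta$.
\end{itemize}
\end{corollary}

For large $A$, the classes allowed for $\nu$ have no polynomial-time sampler or approximate counting algorithm unless $\mathbf{NP}=\mathbf{RP}$~\cite{Sly10,SS12}.

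\subsection{An equivalence for the hardcore model}

For the hardcore model, Condition~\ref{cond:int} can be weakened to a bound on the fugacities, at the price of counting on induced subgraphs. This price is unavoidable.

\begin{theorem}\label{thm:equiv}
Let $\mathcal C$ be a family of hardcore models with fugacities at most $\Lambda=\poly(n)$ that is closed under setting fugacities to zero. Problem~\ref{prob:tv} has an FPRAS for pairs from $\mathcal C$ if and only if the partition function has an FPRAS on $\mathcal C$.
\end{theorem}

With~\cite{JS89}, this gives an FPRAS for the TV-distance between two monomer-dimer models with polynomially bounded edge weights on any graph.

\subsection{Related work and open problems}

Besides their general reduction, Feng, Liu, and Yang~\cite{FLY25} gave an algorithm without a marginal lower bound for two hardcore models that both lie in the uniqueness regime. Feng and Fu~\cite{FF26} extended the general reduction to other $f$-divergences between marginally bounded Ising models; for the TV-distance they recover the bound of~\cite{FLY25}. Li and Yang~\cite{LY26} gave deterministic algorithms for bounded-degree hardcore and Ising models that differ only in their fields, when both lie in a tractable regime and the fields stay in a fixed compact range. Mixtures and probabilistic circuits are studied in~\cite{FFYZ26,BCFM26}.

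Several of our ingredients have precedents. Writing the TV-distance as an expectation over $(\mu+\nu)/2$ is also the starting point of the linear-time algorithm for product distributions in~\cite{ABG26}. Our treatment of the unknown ratio $Z_\nu/Z_\mu$ is a variant of Bennett's acceptance ratio method~\cite{Ben76}, and our importance sampling follows Karp and Luby~\cite{KL83}. For product distributions, a lower bound on the TV-distance that loses only $\sqrt n$ is due to Kontorovich~\cite{Kon25}. Our decomposition of an MRF starts from the Edwards--Sokal construction~\cite{ES88}. Other decompositions were used to prove anti-concentration for Ising models in~\cite{DDDK21,DKY25}. The dichotomy behind Theorem~\ref{thm:one} resembles the one used for characteristic functions in~\cite{LY26}.

Theorem~\ref{thm:main} gives no polynomial bound for Ising models with $\sum_u|J_{uv}|=\omega(\log n)$, and Theorem~\ref{thm:lower} does not rule out faster algorithms for particular models. It would be interesting to extend Corollary~\ref{cor:one} to $\eta=0$ and to Ising models of unbounded degree.

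\section{Algorithm overview}\label{sec:overview}

Write $d=\DTV\mu\nu$ and $\bar\mu=(\mu+\nu)/2$. On the support of $\bar\mu$, define
\[
g=\log\frac\nu\mu\in[-\infty,\infty],\qquad \psi=\frac{\nu-\mu}{\nu+\mu}=\tanh\frac g2 .
\]
Then
\begin{equation}\label{eq:psi}
\E_{\bar\mu}[\psi]=0,\qquad \E_{\bar\mu}|\psi|=d,\qquad \tfrac13\min(1,|g|)\le|\psi|\le1 .
\end{equation}
We first define a computable quantity that controls $\psi$.

\paragraph{Reference spins.}
Let $\pi\in\{\mu,\nu\}$ have interaction bound $b$. For $s\in[q]^S$, put $p^\pi(s)=\prod_{v\in S}p^\pi_v(s_v)$. In an MRF, the product of the interactions meeting $S$ varies by a factor of at most $b^{-|S|}$. Hence, for every feasible configuration $z$ on $V\setminus S$,
\begin{equation}\label{eq:local}
b^{|S|}p^\pi(s)\le\pi(x_S=s\mid z)\le b^{-|S|}p^\pi(s).
\end{equation}
In a hardcore model the upper bound holds when $s$ is all ones, because the probability is then at most $\prod_{v\in S}\lambda_v$ and $1+\lambda_v\le1/b$.

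Let $\beta=b/(2q)$. Call the pair \emph{aligned} if $p^\mu_v(0),p^\nu_v(0)\ge\beta$ for all $v$. Hardcore pairs are aligned. For MRFs, we relabel the spins at each vertex so that $0$ maximizes $\min(p^\mu_v(c),p^\nu_v(c))$. If alignment still fails at some $v$, then~\eqref{eq:local} gives
\begin{equation}\label{eq:unaligned}
1-d\le\sum_{c\in[q]}\min\big(\mu(x_v=c),\nu(x_v=c)\big)\le q\beta/b=\tfrac12 .
\end{equation}
This case will be easy, so assume for now that the pair is aligned.

\paragraph{Patterns.}
A \emph{pattern} $\alpha$ assigns nonzero spins to a set $V_\alpha\subseteq V$, and $|\alpha|=|V_\alpha|$. We write $\alpha\subseteq x$ if the configuration or pattern $x$ extends $\alpha$. Let $\cA$ consist of the single-vertex patterns and, for MRFs, all nonempty patterns supported inside an edge. Thus $|\cA|\le q^kN$.

For an MRF, let $\ell_e=\log(\phi^\nu_e/\phi^\mu_e)$. For $\emptyset\ne V_\alpha\subseteq e$, define
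\[
a_{e,\alpha}=\sum_{\gamma\subseteq\alpha}(-1)^{|\alpha|-|\gamma|}\,\ell_e(\gamma\text{ padded with zeros}).
\]
For a hardcore model, let $a_{e,\alpha}=0$. For $\alpha\in\cA$, let $a_\alpha=\sum_{e\supseteq V_\alpha}a_{e,\alpha}$ if $|\alpha|\ge2$. If $\alpha$ assigns spin $c$ to the single vertex $v$, let
\[
a_\alpha=\log\frac{p^\nu_v(c)\,p^\mu_v(0)}{p^\mu_v(c)\,p^\nu_v(0)}+\sum_{e\ni v}a_{e,\alpha}\in[-\infty,\infty],
\]
with the convention $\log\frac00=0$. By M\"obius inversion, every $x$ in the support of $\bar\mu$ satisfies
\begin{equation}\label{eq:expand}
g(x)=g(\zero)+\sum_{\alpha\in\cA:\,\alpha\subseteq x}a_\alpha .
\end{equation}
Here $g(\zero)$ is finite, and infinite terms never occur with opposite signs.

Put $\bar a_\alpha=\min(1,|a_\alpha|)$ and $L=q+(2q)^k\log\frac1b$. We have $|a_{e,\alpha}|\le2^{k-1}(\max\ell_e-\min\ell_e)$, and Condition~\ref{cond:int} gives $\sum_{e\ni v}(\max\ell_e-\min\ell_e)\le2\log\frac1b$. So for every $v$,
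\begin{equation}\label{eq:width}
\sum_{\alpha\in\cA:\,v\in V_\alpha}\ \sum_{e\supseteq V_\alpha}|a_{e,\alpha}|\le L
\qquad\text{and}\qquad
\sum_{\alpha\in\cA:\,v\in V_\alpha}\bar a_\alpha\le L .
\end{equation}

\begin{definition}[weighted parameter distance]
Let $\Gamma^\pi=\sum_{\alpha\in\cA}\bar a_\alpha\,p^\pi(\alpha)$ and $\Gamma=\Gamma^\mu+\Gamma^\nu$.
\end{definition}

The parameter distance in~\cite{FLY25} is a maximum over parameters. In $\Gamma$, each coefficient is weighted by an estimate of how often its pattern occurs. This is what allows arbitrary fields.

\begin{lemma}[TV-distance lower bound]\label{lem:lower}
For an aligned pair with interaction bound $b$,
\[
\min(1,\Gamma)\le C_b\sqrt N\cdot d,
\]
where $C_b=\poly(1/b)$ is explicit.
\end{lemma}

The algorithm has two steps. First, it draws a sample, plants a random pattern in it, and attaches a weight $W$ that corrects the bias. Planting exposes patterns too rare to appear in polynomially many samples, and it guarantees $W|\psi|=O_b(\min(1,\Gamma))$. By Lemma~\ref{lem:lower}, this range is at most $O_b(\sqrt N)$ times the mean $d$.

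Second, the algorithm cannot evaluate $\psi$, which depends on $Z_\nu/Z_\mu$. However, the positive and negative parts of $\psi$ both have mean $d/2$, and they move in opposite directions as a guess for this ratio changes. The algorithm chooses the guess that balances their empirical means.

For Theorem~\ref{thm:one}, we compute a number $M$ that measures how far $\nu$ is from being a perturbation of $\mu$. We show that $d\ge1-e^{-\Omega(M)}$, and that $\nu$ can be sampled in time polynomial in $e^M$. So either $1$ is a valid answer, or $M=O(\log\frac2\eps)$ and Theorem~\ref{thm:main} applies.

\paragraph{Organization of the paper.}
Section~\ref{sec:lower} proves Lemma~\ref{lem:lower}. Section~\ref{sec:est} describes the estimator. Section~\ref{sec:proofs} derives the algorithmic theorems, and Section~\ref{sec:hard} proves Theorem~\ref{thm:lower}.

\section{Weighted parameter distance versus TV-distance}\label{sec:lower}

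We write each Gibbs distribution as a mixture of uniform distributions on Boolean cubes, and then use anti-concentration on each cube. Fix $\pi\in\{\mu,\nu\}$ and write $p=p^\pi$.

\subsection{A decomposition into cubes}

A \emph{cube} is a pair $(Y,F)$ with $Y\in[q]^V$ and $F\subseteq\{v:Y_v\ne0\}$. Its points are the $2^{|F|}$ configurations obtained from $Y$ by resetting a subset of $F$ to $0$. A pattern $\alpha$ is \emph{free} in the cube if $\alpha\subseteq Y$ and $V_\alpha\subseteq F$. Let $\kappa=(b^2/q)^k$.

\begin{lemma}\label{lem:cube}
Let $\pi$ have interaction bound $b$, and let $p_v(0)\ge\beta$ for all $v$. There is a random cube such that a uniform point of it has law $\pi$, and
\begin{enumerate}
\item[(a)] $\Pr[\alpha\text{ is free}]\ge\kappa\,p(\alpha)$ for every $\alpha\in\cA$;
\item[(b)] $\Pr[\alpha\subseteq Y]\le(2/b)^{|\alpha|}p(\alpha)$ for every pattern $\alpha$.
\end{enumerate}
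\end{lemma}

\begin{proof}
\emph{MRFs.} Draw $x\sim\pi$ and put each edge $e$ into a set $O$ independently with probability $\min\phi_e/\phi_e(x_e)$. The law of $(x,O)$ is proportional to
\[
\prod_vp_v(x_v)\prod_{e\in O}\min\phi_e\prod_{e\notin O}\big(\phi_e(x_e)-\min\phi_e\big).
\]
Let $U$ be the set of vertices all of whose edges lie in $O$. Condition~\ref{cond:int} gives $\Pr[S\subseteq U]\ge b^{|S|}$ for every $S$. Given $O$ and $x_{V\setminus U}$, the spins in $U$ are independent with laws $p_v$. Since $p_v(0)\ge\beta$, we can write
\[
p_v=\sum_{c\ne0}2\beta p_v(c)\cdot\mathrm{Unif}\{0,c\}+(\text{a nonnegative combination of point masses}).
\]
Choose a component of this mixture independently for each $v\in U$. If it is $\mathrm{Unif}\{0,c\}$, put $v$ in $F$ and set $Y_v=c$. Otherwise let $Y_v$ be the location of the point mass. Let $Y=x$ outside $U$. A uniform point of $(Y,F)$ has law $\pi$, and $\alpha$ is free with probability at least $(2\beta b)^{|\alpha|}p(\alpha)\ge\kappa p(\alpha)$.

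\emph{Hardcore models.} Draw independent labels $\omega_v\in\{0,1,*\}$ with probabilities $p_v(0)^2$, $p_v(1)^2$, and $2p_v(0)p_v(1)$. Let $x_v$ be a fair bit if $\omega_v=*$, and $x_v=\omega_v$ otherwise. The $x_v$ are independent with laws $p_v$. Thus $x$ has law $\pi$ conditional on the event $I$ that it is an independent set.

Let $F=\{v:\omega_v=*\text{ and }\omega_u=0\text{ for all }u\in\partial v\}$. Let $Y$ equal $1$ on $F$ and $x$ elsewhere. Given $\omega$, the event $I$ does not depend on $x_F$. So conditional on $I$, the configuration $x$ is a uniform point of $(Y,F)$. Given $v\in F$, the event $I$ only constrains the vertices outside $\partial v\cup\{v\}$, so $\Pr[I\mid v\in F]\ge\Pr[I]$. For $\lambda_v>0$ we obtain
\[
\Pr[v\in F\mid I]\ge\Pr[v\in F]=2p_v(0)p_v(1)\prod_{u\in\partial v}p_u(0)^2\ge2b^2p_v(1),
\]
which gives (a). For $\lambda_v=0$ there is nothing to prove.

For (b), if $\alpha\subseteq Y$, then a uniform point of the cube extends $\alpha$ with probability at least $2^{-|\alpha|}$. Hence $\Pr[\alpha\subseteq Y]\le2^{|\alpha|}\pi(\alpha\subseteq x)$, and~\eqref{eq:local} applies.
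\end{proof}

\subsection{Anti-concentration on the cubes (Proof of Lemma~\ref{lem:lower})}

Assume $\Gamma>0$ and choose $\pi$ with $\Gamma^\pi\ge\Gamma/2$. For $1\le i\le k$, let $\Gamma_i$ be the contribution to $\Gamma^\pi$ of the patterns of size $i$. Put
\[
B=(2/b)^k,\qquad K=2^{k+3}B/\kappa,\qquad s=2^k\sqrt{|\cA|}.
\]
Let $j$ maximize $K^j\Gamma_j$. Then
\begin{equation}\label{eq:level}
\Gamma_j\ge\frac{\Gamma}{2kK^k},\qquad \sum_{i>j}\Gamma_i\le\frac{2\Gamma_j}{K}.
\end{equation}
For the random cube of Lemma~\ref{lem:cube}, define
\[
X=\sum_{\alpha\in\cA:\,|\alpha|=j}\bar a_\alpha\one[\alpha\text{ is free}],\qquad
R=\sum_{\gamma\in\cA:\,|\gamma|>j}\bar a_\gamma\one[\gamma\subseteq Y],\qquad
X'=\max(0,X-2^kR).
\]

\paragraph{A single cube.}
We claim that every cube $Q=(Y,F)$ of positive probability satisfies
\begin{equation}\label{eq:onecube}
\E_{x\in Q}|\psi(x)|\ge\frac{9^{-k}}{11}\min\Big(1,\frac{X'}{s}\Big).
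\end{equation}
The distribution $\pi$ is positive on $Q$. Suppose that the other distribution vanishes at some $x\in Q$. The interactions of the two systems have the same zeros, so this is caused by a zero field entry at some vertex $v$. Then $|\psi|=1$ at all points of $Q$ that agree with $x$ at $v$. These form at least half of $Q$, and~\eqref{eq:onecube} holds.

Otherwise $a_\gamma$ is finite for every $\gamma\subseteq Y$. For $v\in F$, write $\one[x_v\ne0]=(1+\sigma_v)/2$ with $\sigma_v\in\{\pm1\}$. By~\eqref{eq:expand}, the restriction of $g$ to $Q$ is a polynomial of degree at most $k$ in $\sigma$. For a free pattern $\alpha$, its Fourier coefficient on $V_\alpha$ is
\[
\hat g(V_\alpha)=\sum_{\gamma\in\cA:\,\alpha\subseteq\gamma\subseteq Y}2^{-|V_\gamma\cap F|}a_\gamma .
\]
Multiply by $2^{|\alpha|}$, isolate $\gamma=\alpha$, and use the subadditivity of $\min(1,\cdot)$. This gives
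\[
\bar a_\alpha\le2^k|\hat g(V_\alpha)|+\sum_{\gamma\in\cA:\,\alpha\subsetneq\gamma\subseteq Y}\bar a_\gamma .
\]
Sum over the free $\alpha\in\cA$ of size $j$. They have distinct supports, and each $\gamma$ extends at most $2^k$ of them. By Cauchy--Schwarz and Parseval, $X\le s\|g\|_2+2^kR$, where $\|g\|_2^2=\E_Q[g^2]$. Thus $\|g\|_2\ge X'/s$.

Bonami's lemma~\cite[Section 9.1]{OD14} states that $\E[g^4]\le9^k\E[g^2]^2$ for polynomials of degree at most $k$ in independent uniform signs. The Paley--Zygmund inequality then gives $\Pr_Q[|g|\ge\|g\|_2/2]\ge\frac9{16}9^{-k}$. On this event, $|\psi|\ge\frac16\min(1,\|g\|_2)$ by~\eqref{eq:psi}. This proves~\eqref{eq:onecube}.

\paragraph{Averaging over cubes.}
Lemma~\ref{lem:cube} and~\eqref{eq:level} give
\[
\E[X]\ge\kappa\Gamma_j,\qquad 2^k\E[R]\le2^kB\sum_{i>j}\Gamma_i\le\frac{\kappa\Gamma_j}4\le\frac{\E[X]}4 .
\]
Expand $X^2$ as a sum over pairs of patterns. For pairs with disjoint supports, apply Lemma~\ref{lem:cube}(b) to their union. By~\eqref{eq:width}, the remaining pairs contribute at most $kLX$. Hence $\E[X^2]\le B^2\Gamma_j^2+kL\,\E[X]$, and
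\[
t:=\frac{\E[X^2]}{\E[X]}\le\frac{B^2\Gamma_j}{\kappa}+kL .
\]
Since $\min(t,X)\ge X-X^2/(4t)$,
\[
\E[\min(t,X')]\ge\E[\min(t,X)]-2^k\E[R]\ge\tfrac34\E[X]-\tfrac14\E[X]\ge\tfrac12\kappa\Gamma_j .
\]
Also $\min(1,X'/s)\ge\min(t,X')/(s+t)$. Averaging~\eqref{eq:onecube} therefore yields
\[
d\ge\tfrac12\E_\pi|\psi|\ge\frac{9^{-k}}{44}\cdot\frac{\kappa\Gamma_j}{s+kL+B^2\Gamma_j/\kappa}.
\]
The right side increases with $\Gamma_j$. By~\eqref{eq:level}, we may replace $\Gamma_j$ by $\min(1,\Gamma)/(2kK^k)$, which is at most $1$. As $s\le(2q)^k\sqrt N$, the lemma holds with
\[
C_b=88\cdot9^k\,kK^k\kappa^{-1}\big((2q)^k+kL+B^2/\kappa\big).\tag*{\qed}
\]

\section{The estimator}\label{sec:est}

\subsection{Estimation without partition functions}

\begin{definition}[weighted sample]
A \emph{weighted sample with bias $\xi$ and range $H$} is a random pair $(x,W)$ with $W\ge0$ such that
\[
\big|\E\big[W\one[x=y]\big]-\bar\mu(y)\big|\le\xi\,\bar\mu(y)\quad\text{for all }y,
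\qquad\text{and}\qquad W|\psi(x)|\le H\ \text{ whenever }W>0 .
\]
\end{definition}

For $r>0$, let $\psi_r=(w_\nu-rw_\mu)/(w_\nu+rw_\mu)$. This function is computable, is non-increasing in $r$, and equals $\psi$ at $r^*=Z_\nu/Z_\mu$.

\begin{tcolorbox}[colback=lightgray!20,colframe=lightgray!18,coltitle=black,title={\textbf{The balancing algorithm}}]
\begin{itemize}
\item Draw independent weighted samples $(x_i,W_i)$ and uniform $U_i\in(0,1)$ for $1\le i\le T$.
\item For $r>0$, let $P_\pm(r)$ be the number of $i$ with $W_i>0$ and $\pm W_i\psi_r(x_i)>HU_i$.
\item Return $\hat d=\frac{2H}{T}\min_{r>0}\max\big(P_+(r),P_-(r)\big)$.
\end{itemize}
\end{tcolorbox}

\begin{lemma}\label{lem:balance}
Suppose that $d>0$, $\xi\le\eps/3$, and $T\ge540H/(\eps^2d)$. Then $|\hat d-d|\le\eps d$ with probability at least $0.9$. Given the samples and their ratios $w_\nu(x_i)/w_\mu(x_i)$, the output can be computed in time $O(T\log T)$.
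\end{lemma}

\begin{proof}
The function $P_+$ is non-increasing and $P_-$ is non-decreasing. So $P_+(r)\ge P_+(r^*)$ for $r\le r^*$, and $P_-(r)\ge P_-(r^*)$ for $r\ge r^*$. It follows that
\[
\min\big(P_+(r^*),P_-(r^*)\big)\le\frac{T\hat d}{2H}\le\max\big(P_+(r^*),P_-(r^*)\big).
\]
By~\eqref{eq:psi}, the positive and negative parts of $\psi$ both have mean $d/2$ under $\bar\mu$. Hence $P_\pm(r^*)$ is binomial with success probability $\theta_\pm\in(1\pm\xi)\frac d{2H}$, which is at least $\frac d{3H}$. By Chebyshev's inequality, it lies outside $(1\pm\frac\eps3)T\theta_\pm$ with probability at most $27H/(\eps^2Td)\le0.05$. A union bound proves the first claim.

For the second, let $\rho_i=w_\nu(x_i)/w_\mu(x_i)\in[0,\infty]$ and $t_i=HU_i/W_i$. Index $i$ is never counted if $t_i\ge1$. Otherwise it is counted in $P_+(r)$ exactly when $r<\rho_i\frac{1-t_i}{1+t_i}$, and in $P_-(r)$ exactly when $r>\rho_i\frac{1+t_i}{1-t_i}$. It suffices to sort these thresholds and scan them.
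\end{proof}

\subsection{Generating weighted samples}

Let $\Phi(x)=\sum_{\alpha\in\cA:\,\alpha\subseteq x}\bar a_\alpha$. By~\eqref{eq:expand},
\[
|\psi(x)-\psi(\zero)|\le\min\Big(2,\ \frac12\sum_{\alpha\in\cA:\,\alpha\subseteq x}|a_\alpha|\Big)\le2\Phi(x).
\]
Since $\E_{\bar\mu}[\psi]=0$, this implies $|\psi(\zero)|\le2\E_{\bar\mu}[\Phi]$. So on the support of $\bar\mu$,
\begin{equation}\label{eq:envelope}
|\psi(x)|\le2\Phi(x)+\E_\mu[\Phi]+\E_\nu[\Phi].
\end{equation}
By~\eqref{eq:local}, $\E_\mu[\Phi]+\E_\nu[\Phi]\le b^{-k}\Gamma$. In particular, $\Gamma=0$ implies $d=0$. Suppose now that $\Gamma>0$. For the empty pattern, set $\bar a_\emptyset=\Gamma$ and $p^\pi(\emptyset)=1$.

\begin{tcolorbox}[colback=lightgray!20,colframe=lightgray!18,coltitle=black,title={\textbf{The planting procedure}}]
\begin{itemize}
\item Choose $\pi\in\{\mu,\nu\}$ and $\alpha\in\cA\cup\{\emptyset\}$ with probability $\bar a_\alpha p^\pi(\alpha)/(3\Gamma)$.
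\item Draw $z\sim\pi$, and obtain $x$ from $z$ by overwriting the spins on $V_\alpha$ with $\alpha$.
\item Return $x$ and
$\displaystyle W=\frac{3\Gamma}{2(\Gamma+\Phi(x))}\cdot\frac{\pi(\alpha\mid z_{V\setminus V_\alpha})}{p^\pi(\alpha)}$.
\end{itemize}
\end{tcolorbox}

Here $\pi(\alpha\mid z_{V\setminus V_\alpha})$ is the conditional probability of seeing $\alpha$ on $V_\alpha$. It involves at most $k$ vertices, so $W$ can be computed in time $O(n+m)$.

\begin{lemma}\label{lem:plant}
The planting procedure gives a weighted sample with bias $0$ and range $3b^{-2k}\min(1,\Gamma)$.
\end{lemma}

\begin{proof}
Fix $y$. Given $(\pi,\alpha)$, we have $x=y$ exactly when $\alpha\subseteq y$ and $z$ agrees with $y$ outside $V_\alpha$. The probability of this agreement, multiplied by $\pi(\alpha\mid y_{V\setminus V_\alpha})$, is $\pi(y)$. Therefore
\[
\E\big[W\one[x=y]\big]=\sum_{\pi\in\{\mu,\nu\}}\ \sum_{\alpha\in\cA\cup\{\emptyset\}:\,\alpha\subseteq y}\frac{\bar a_\alpha\,\pi(y)}{2(\Gamma+\Phi(y))}=\bar\mu(y).
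\]
Pairs with $p^\pi(\alpha)=0$ are never chosen, but their terms vanish because $\pi(y)=0$.

By~\eqref{eq:local}, $W\le\frac32b^{-k}\Gamma/(\Gamma+\Phi(x))$. By~\eqref{eq:envelope}, $|\psi(x)|\le\min\big(1,2b^{-k}(\Gamma+\Phi(x))\big)$. Multiplying the two bounds gives the range.
\end{proof}

\section{Proofs of the algorithmic theorems}\label{sec:proofs}

\subsection{The general reduction (Proof of Theorem~\ref{thm:main})}

In time $O(n+m)$, compute the best value of $b$ from Condition~\ref{cond:int}, relabel the spins, and, if the pair is aligned, compute the coefficients $\bar a_\alpha$ and $\Gamma$. There are three cases.
\begin{itemize}
\item If the pair is not aligned, use $x\sim\bar\mu$ and $W=H=1$. Then $H/d\le2$ by~\eqref{eq:unaligned}.
\item If it is aligned and $\Gamma=0$, return $0$.
\item Otherwise use the planting procedure. Then $H/d\le3b^{-2k}C_b\sqrt N$ by Lemmas~\ref{lem:lower} and~\ref{lem:plant}.
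\end{itemize}
Run the balancing algorithm with $T=\lceil1620\,b^{-2k}C_b\sqrt N/\eps^2\rceil$. With exact samples it succeeds with probability at least $0.9$. Call the oracles with error $1/(10T)$, and set $W=0$ if an oracle returns an infeasible configuration. This run can be coupled with the exact one so that they differ with probability at most $0.1$. The running time follows from Lemma~\ref{lem:balance}. \qed

\begin{remark}[comparison with the marginal lower bound]\label{rem:implies}
Consider a $b$-marginally bounded Ising model. Absorb every coupling at a vertex with infinite field into the field at its other endpoint. This does not change the distribution. At a vertex with finite field, the worst pinning now gives $b\le(1+e^{2|h_v|+2\sum_u|J_{uv}|})^{-1}$. Hence the model has interaction bound $b$.

In a $b$-marginally bounded hardcore model, $1+\lambda_u\le1/b$ for all $u$. Suppose that $\lambda_v>0$ and that $v$ has $r$ neighbors of positive fugacity. Revealing them one at a time gives $b\le\mu(x_v=1)\le(1-b)^r$, as observed in~\cite{FLY25}. Hence the model has interaction bound $b^{1+\log b/\log(1-b)}$.
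\end{remark}

\begin{remark}[a ratio-based version]\label{rem:ratio}
Suppose that two MRFs have interaction bound $b$ and that all their field entries are at least $b$. Then every labeling is aligned and $\Gamma\ge b^k\sum_{\alpha\in\cA}\bar a_\alpha$. By~\eqref{eq:envelope}, a plain sample $x\sim\bar\mu$ with $W=1$ has range $H=\min(1,4\sum_{\alpha\in\cA}\bar a_\alpha)$. Lemma~\ref{lem:lower} gives $H/d\le\poly(1/b)\sqrt N$. The coefficients $a_\alpha$ are determined by $w_\nu/w_\mu$, so this version is ratio-based.
\end{remark}

\subsection{One tractable system (Proofs of Theorem~\ref{thm:one} and Corollary~\ref{cor:one})}

In this subsection, constants may also depend on $b$, $\delta$, and, for MRFs, the degree bound $\Delta$. Let
\[
\BC(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}=1-\frac12\sum_x\Big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\Big)^2 .
\]
Note that $1-d=\sum_x\min(\mu(x),\nu(x))\le\BC(\mu,\nu)$.

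\begin{lemma}\label{lem:dich}
Under the assumptions of Theorem~\ref{thm:one}, one can compute in polynomial time a number $M\ge0$ and a $\delta$-perturbation $\tilde\nu$ of $\mu$ such that
\begin{enumerate}
\item[(a)] $\BC(\mu,\nu)\le e^{-cM}$ for an explicit constant $c>0$;
\item[(b)] for each $\xi\in(0,1)$, there is an efficient rejection step that uses one sample from $\tilde\nu$ and accepts with probability at least $(e^{-M}\xi/2)^{O(1)}$. Conditional on acceptance, its output is within TV-distance $\xi/2$ of $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $cM\ge\log(2/\eps)$, then $d\ge1-\eps/2$ and we return $1$. Otherwise the acceptance probability in (b) is at least some $\rho=1/\poly(\frac1{\eps\xi})$. Make up to $r=\lceil\rho^{-1}\log(4/\xi)\rceil$ attempts, sampling $\tilde\nu$ with error $\xi/(4r)$ each time. This is a sampling oracle for $\nu$ with error $\xi$ and cost $\poly(n/(\eps\xi))$. Since $\mu$ is a perturbation of itself, Theorem~\ref{thm:main} applies.
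\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dich} for hardcore models]
Let $D=\{v:\lambda^\nu_v>(1+\delta)\lambda^\mu_v\}$ and $M=\sum_{v\in D}\lambda^\nu_v$. Obtain $\tilde\nu$ from $\nu$ by setting the fugacities on $D$ to zero. For (b), sample $\tilde\nu$, occupy each $v\in D$ independently with probability $p^\nu_v(1)$, and accept if the result is an independent set. The accepted output has law $\nu$. The acceptance probability is at least $\prod_{v\in D}(1+\lambda^\nu_v)^{-1}\ge e^{-M}$.

For (a), write $\Xi(\lambda)=\sum_I\prod_{v\in I}\lambda_v$, summed over independent sets. Let $V'$ be the set of vertices where both fugacities are positive. For $t\in[0,1]$, let $\lambda_v(t)=(\lambda^\mu_v)^{1-t}(\lambda^\nu_v)^t=\lambda^\mu_ve^{ta_v}$ on $V'$, where $a_v=\log(\lambda^\nu_v/\lambda^\mu_v)$, and let $\lambda_v(t)=0$ elsewhere. Then
\begin{equation}\label{eq:bc}
\BC(\mu,\nu)=\frac{\Xi(\lambda(1/2))}{\sqrt{\Xi(\lambda^\mu)\,\Xi(\lambda^\nu)}}.
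\end{equation}
By H\"older's inequality, $1+\lambda_v(t)\le(1+\lambda^\mu_v)^{1-t}(1+\lambda^\nu_v)^t$. So the model $\lambda(t)$ has interaction bound $b$. Lemma~\ref{lem:cube} and the law of total variance give
\[
\frac{\mathrm d^2}{\mathrm dt^2}\log\Xi(\lambda(t))=\Var\Big[\sum_{v\in V'}a_vx_v\Big]\ge\frac14\sum_{v\in V'}a_v^2\,\Pr[v\in F]\ge\frac{\kappa b}4\sum_{v\in V'}a_v^2\lambda_v(t).
\]
Thus $\log\Xi(\lambda(t))-\frac{\kappa b}4\sum_v\lambda_v(t)$ is convex. Comparing $t=1/2$ with the endpoints,
\[
\frac{\Xi(\lambda(1/2))}{\sqrt{\Xi(\lambda(0))\,\Xi(\lambda(1))}}\le\exp\Big(-\frac{\kappa b}8\sum_{v\in V'}\Big(\sqrt{\lambda^\nu_v}-\sqrt{\lambda^\mu_v}\Big)^2\Big).
\]
For $v\in D\cap V'$, the summand is at least $(1-(1+\delta)^{-1/2})^2\lambda^\nu_v$.

It remains to account for $D\setminus V'$. Clearly $\Xi(\lambda^\mu)\ge\Xi(\lambda(0))$. Pass from $\lambda(1)$ to $\lambda^\nu$ by restoring the missing positive fugacities one at a time. Just before $v$ is restored, its neighbors are all unoccupied with probability at least $\prod_{u\in\partial v}(1+\lambda^\nu_u)^{-1}\ge b$. So $\Xi$ grows by a factor of at least $1+b\lambda^\nu_v\ge e^{b\lambda^\nu_v/2}$, where we use $b\lambda^\nu_v\le1$. Substituting these bounds into~\eqref{eq:bc} proves (a).
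\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dich} for MRFs]
For this proof, relabel the spins so that $p^\nu_v(0)\ge1/q$ for all $v$. The coefficients $a_{e,\alpha}$, the coefficients $a_\alpha$ with $|\alpha|\ge2$, and the first bound in~\eqref{eq:width} involve only the interactions. They are therefore available without alignment. Call $\alpha\in\cA$ \emph{heavy} if $|\alpha|\ge2$ and $|a_\alpha|>2^{-k}\delta$. Define
\[
M=\sum_{\alpha\text{ heavy}}p^\nu(\alpha),\qquad f(x)=\sum_{\alpha\text{ heavy},\ \alpha\subseteq x}a_\alpha,\qquad \tilde\nu\propto\nu\,e^{-f}.
\]
Expand $\phi^\nu_e=\phi^\mu_ee^{\ell_e}$ in patterns. Move the single-vertex terms into the fields, and assign each remaining non-heavy term $a_\alpha$ to one edge containing $V_\alpha$. A configuration extends at most $2^k$ patterns inside an edge, so this exhibits $\tilde\nu$ as a $\delta$-perturbation of $\mu$. It has interaction bound $be^{-2\delta\Delta}$, and by~\eqref{eq:width} its fields are at most $e^{2L}p^\nu_v$.

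Let the \emph{block} $D_\alpha$ be the union of the edges meeting $V_\alpha$, so $|D_\alpha|\le k^2\Delta$. Two heavy patterns \emph{conflict} if some edge meets both blocks. Each pattern has $O(1)$ conflicts. Hence the heavy patterns split into $\chi=O(1)$ conflict-free classes.

\emph{Part (a).} Choose a class that contributes at least $M/\chi$ to $M$. Fix a configuration $z$ outside its blocks that is feasible for both systems. Given $z$, the blocks are independent under both $\mu$ and $\nu$. Let $\mu',\nu'$ be the conditional laws on one block $D_\alpha$, and suppose $p^\nu(\alpha)>0$. For $\gamma\subseteq\alpha$, let $y_\gamma\in[q]^{D_\alpha}$ be $\gamma$ padded with zeros. By~\eqref{eq:local},
\[
\nu'(y_\gamma)\ge(b/q)^{k^2\Delta}p^\nu(\alpha).
\]
If all $\mu'(y_\gamma)$ are positive, then
\[
\sum_{\gamma\subseteq\alpha}(-1)^{|\alpha|-|\gamma|}\log\frac{\nu'(y_\gamma)}{\mu'(y_\gamma)}=a_\alpha .
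\]
Indeed, the normalizing constants, the fields, and the edges not containing $V_\alpha$ cancel in the alternating sum. So some $\gamma$ has $|\log(\nu'(y_\gamma)/\mu'(y_\gamma))|\ge4^{-k}\delta$. The same conclusion holds if some $\mu'(y_\gamma)$ is zero. Consequently,
\[
1-\BC(\mu',\nu')\ge\tfrac12\big(1-e^{-4^{-k}\delta/2}\big)^2\nu'(y_\gamma)\ge c'p^\nu(\alpha)
\]
for a constant $c'>0$. Since $\BC$ is multiplicative over independent blocks,
\[
\BC(\mu,\nu)\le\sum_z\sqrt{\mu(z)\nu(z)}\;e^{-c'M/\chi}\le e^{-c'M/\chi}.
\]

\emph{Part (b).} By~\eqref{eq:local}, under either $\nu$ or $\tilde\nu$, a heavy pattern $\alpha$ occurs with probability at most $C_1p^\nu(\alpha)$ given the spins outside $V_\alpha$, where $C_1$ is a constant. Patterns in one class have disjoint supports. So the number $S_i$ of patterns of class $i$ that occur satisfies
\[
\E[2^{S_i}]\le\prod_{\alpha\text{ in class }i}\big(1+C_1p^\nu(\alpha)\big)\le e^{C_1M}.
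\]
Let $S=\sum_iS_i$. Under both distributions, $\Pr[S>t]\le\chi e^{C_1M}2^{-t/\chi}$, which is at most $\xi/2$ for a suitable $t=O(M+\log\frac2\xi)$. By~\eqref{eq:width}, $|f|\le LS$. Draw $x\sim\tilde\nu$ and accept it with probability $\one[S(x)\le t]\,e^{f(x)-Lt}$. The acceptance probability is at least $\frac12e^{-2Lt}$. The accepted output has law $\nu(\cdot\mid S\le t)$, which is within $\xi/2$ of $\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Both systems have a constant interaction bound; in the hardcore case this uses $\lambda_c(\Delta)=O(1/\Delta)$. For the hardcore model, take $\delta=\eta/2$. The perturbations then have fugacities at most $(1-\eta/2)\lambda_c(\Delta)$, and such models have a polynomial-time sampler for all degrees~\cite{CFYZ22,CE22}.

A $\delta$-perturbation of an Ising model is an Ising model whose couplings have changed by at most $\delta$. For $\delta=\eta/(4\Delta)$, either hypothesis on $J^\mu$ persists with gap $\eta/2$. Under both hypotheses, sampling takes polynomial time for arbitrary fields. The first case follows from the correlation decay algorithm~\cite{Wei06,ZLB11} and self-reducibility~\cite{JVV86}, and the second from~\cite{AJKPV22}.
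\end{proof}

\subsection{The hardcore equivalence (Proof of Theorem~\ref{thm:equiv})}

Suppose that the TV-distance has an FPRAS. As in~\cite{BGM25}, setting $\lambda_v$ to zero moves a model $\mu$ by TV-distance exactly $\mu(x_v=1)$. Since $\mu(x_v=0)\ge1/(1+\Lambda)$, an estimate of this distance with error $\eps/(4n(1+\Lambda))$ gives $\mu(x_v=0)$ with relative error $\eps/(4n)$. Amplify the success probability, set the fugacities to zero one at a time, and multiply the estimates. This approximates $\mu(\zero)=w_\mu(\zero)/Z_\mu$, and hence $Z_\mu$.

Conversely, suppose that the partition function has an FPRAS. Write $\pi_v=\pi(x_v=1)$ for $\pi\in\{\mu,\nu\}$. Pinning a vertex amounts to setting fugacities to zero. So with probability $0.99$ we can find estimates $\hat\pi_v\in(1\pm\eps/3)\pi_v$ for all $v$ and $\pi$. By self-reducibility~\cite{JVV86}, we also have polynomial-time sampling oracles for $\pi$ and for $\pi(\cdot\mid x_v=1)$.

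Identify patterns with vertices. Equations~\eqref{eq:expand} and~\eqref{eq:envelope} hold for all hardcore pairs. Let $\hat\Gamma=\sum_{\pi,v}\bar a_v\hat\pi_v$. If $\hat\Gamma=0$, then $d=0$ by~\eqref{eq:envelope}. Otherwise, draw $x$ from $\mu$ or from $\nu$ with probability $1/3$ each, and from $\pi(\cdot\mid x_v=1)$ with probability $\bar a_v\hat\pi_v/(3\hat\Gamma)$. Set $W=3\hat\Gamma/(2(\hat\Gamma+\Phi(x)))$. Then
\[
\E\big[W\one[x=y]\big]=\sum_{\pi:\,\pi(y)>0}\frac{\pi(y)}2\cdot\frac{\hat\Gamma+\sum_{v:\,y_v=1}\bar a_v\hat\pi_v/\pi_v}{\hat\Gamma+\Phi(y)},
\]
so the bias is at most $\eps/3$. Since $\E_\mu[\Phi]+\E_\nu[\Phi]\le\frac32\hat\Gamma$, inequality~\eqref{eq:envelope} gives the range $H=3\hat\Gamma$.

It remains to bound $H/d$. Suppose that $\pi(x)>0$ and $x_v=1$, and let $x'$ be $x$ with $v$ unoccupied. Either one of $g(x),g(x')$ is infinite, or their difference is $a_v$. In both cases $|\psi(x)|+|\psi(x')|\ge\bar a_v/3$ by~\eqref{eq:psi}. Multiply by $\pi(x)\le\Lambda\pi(x')$ and sum over $x$ to obtain
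\[
\bar a_v\pi_v\le3(1+\Lambda)\,\E_\pi|\psi| .
\]
Summing over $\pi$ and $v$ gives $\hat\Gamma\le8(1+\Lambda)nd$. Lemma~\ref{lem:balance} therefore applies with $T=O((1+\Lambda)n/\eps^2)$. Oracle error $1/(10T)$ leaves a success probability above $2/3$. \qed

\section{Proof of the sample lower bound}\label{sec:hard}

We prove Theorem~\ref{thm:lower} using a low-temperature Curie--Weiss model. Its minority phase has probability $\Theta(1/n)$, yet it determines the order of the TV-distance.

For $x\in\{\pm1\}^n$, let $u=\frac1n\sum_vx_v$. Let $u_*\in(0.95,1)$ be the positive root of $u=\tanh(2u)$, and put $y=u_*-u$. For $s\ge0$ and $\tau>0$, define Ising models $\mu_s$ and $\nu_s$ by the weights
\[
w_{\mu_s}=\exp(nu^2+su),\qquad w_{\nu_s}=w_{\mu_s}\exp(\tau y^2).
\]
For $s\le\log n$ and small $\tau$, both satisfy the hypotheses of the theorem. Here $N=\Theta(n^2)$, and the weight ratio does not depend on $s$. We write $\E_s$ for expectation under $\mu_s$.

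\paragraph{The two phases.}
Let $\mathsf H$ be the binary entropy in nats. The function $u^2+\mathsf H(\frac{1+u}2)$ is maximized exactly at $\pm u_*$, and its second derivative there is negative. Stirling's formula therefore gives absolute constants $C,c>0$ such that each value of $u$ has $\mu_0$-probability at most $Cn^{-1/2}e^{-cn(|u|-u_*)^2}$. Together with the symmetry of $\mu_0$, this shows that uniformly for $0\le s\le\log n$,
\begin{gather*}
\E_0[e^{-sy};\,u\ge0]=\tfrac12+o(1),\qquad \E_0[e^{-sy};\,u<0]=\big(\tfrac12+o(1)\big)e^{-2u_*s},\\
\E_0[y^2e^{-sy};\,u\ge0]=O(1/n).
\end{gather*}
Since $\mu_s\propto\mu_0e^{-sy}$, we get $\E_s[y^2;\,u\ge0]\le C_2/n$ for an absolute constant $C_2$. Define $s_0$ by $e^{-2u_*s_0}=100C_2/n$, and let $\rho=\rho(s)=\mu_s(u<0)$. For large $n$ and $s\in[s_0,s_0+1]$,
\[
\frac{10C_2}n\le\rho\le\frac{200C_2}n,\qquad \E_s[y^2;\,u\ge0]\le\frac\rho{10}.
\]
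Let $\vartheta=\vartheta(s)=\E_s[y^2]$. We have $0.95\le y\le2$ when $u<0$, and $|y|\le1$ when $u\ge0$. Hence
\begin{equation}\label{eq:moments}
0.9\rho\le\vartheta\le5\rho,\qquad \E_s[y^3]\ge\tfrac34\rho,\qquad \mu_s(y^2>\vartheta)\le\rho+\tfrac19\le\tfrac14 .
\end{equation}

\paragraph{The distance is sensitive to $s$.}
For fixed $n$ and $\tau\to0$,
\[
\DTV{\mu_s}{\nu_s}=\frac\tau2D(s)+O(\tau^2),\qquad D(s)=\E_s|y^2-\vartheta|=2\vartheta-2\E_s[\min(y^2,\vartheta)].
\]
For a fixed function $f$, we have $\frac{\mathrm d}{\mathrm ds}\E_s[f]=-\Cov_s(f,y)$. By~\eqref{eq:moments} and $|\E_s[y]|\le\sqrt\vartheta$, for large $n$,
\[
\vartheta'\le-\tfrac34\rho+\vartheta^{3/2}\le-\tfrac12\rho .
\]
In particular, $\vartheta(s)$ equals a value of $y^2$ for only finitely many $s\in[s_0,s_0+1]$. At all other $s$,
\[
D'=2\vartheta'\big(1-\mu_s(y^2>\vartheta)\big)+2\Cov_s\big(\min(y^2,\vartheta),y\big)\le-\tfrac34\rho+2\vartheta^{3/2}\le-\tfrac12\rho\le-\frac D{20},
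\]
where the last step uses $D\le2\vartheta\le10\rho$. Let $s_1=s_0+60\eps\le s_0+1$. Since $D$ is continuous and positive,
\[
D(s_1)\le e^{-3\eps}D(s_0)<\frac{1-\eps}{1+\eps}D(s_0).
\]
So for all sufficiently small $\tau$, no output is valid for both $(\mu_{s_0},\nu_{s_0})$ and $(\mu_{s_1},\nu_{s_1})$.

\paragraph{The samples are not sensitive to $s$.}
The second derivative of $\log Z_{\mu_s}$ is $\Var_s[y]\le\vartheta=O(1/n)$. By Taylor's theorem,
\[
D_{\mathrm{KL}}(\mu_{s_0}\,\|\,\mu_{s_1})=O(\eps^2/n).
\]
By continuity, the same bound holds for $D_{\mathrm{KL}}(\nu_{s_0}\,\|\,\nu_{s_1})$ when $\tau$ is small. Moreover, $1\le Z_{\nu_s}/Z_{\mu_s}\le e^{4\tau}$. So for small $\tau$, the number $1$ is an admissible estimate of this ratio on both instances.

A ratio-based algorithm thus receives the same information on the two instances, apart from its samples. If it draws at most $T$ samples, even adaptively, the chain rule bounds the KL-divergence between its two transcripts by $O(T\eps^2/n)$. Success with probability $2/3$ on both instances forces the transcripts to have TV-distance at least $1/3$. Pinsker's inequality gives $T=\Omega(n/\eps^2)=\Omega(\sqrt N/\eps^2)$. \qed

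\end{document}
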